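# Formulations with bounded integrality gap for the discrete ordered p-median problem with metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labbé, Ponce and Puerto ranked the linear relaxations of several formulations of the Discrete Ordered Median Problem (DOMP). We sharpen that ranking at both ends. First, the classical three-index and two-index formulations give the same bound for all nonnegative costs and weights, which answers their open question. Second, we add flow constraints to their tightest formulation, whose integrality gap is unbounded, and obtain a gap below 11 for metric costs and arbitrary nonnegative weights. The new formulation has polynomial size when the weights are a nondecreasing vector plus a nonnegative vector with boundedly many nonzero entries. In general it has size $n^{O(\log 2\Lambda)}$, where $\Lambda$ is the total weight divided by the smallest positive weight. The guarantee persists when opening costs are added, with no loss on those costs. Among relaxations with this stronger property, the order of the exponent is optimal in the worst case, already for 0/1 weights with $\Lambda\le n^{1/4}$.

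*Keywords:* Discrete location; Ordered median problem; Extended formulations; Integrality gap

## 1. Introduction

The Discrete Ordered Median Problem (DOMP), due to Nickel [22], asks for $p$ facilities that minimize a weighted sum of the sorted allocation costs of $n$ clients. A weight belongs to a position in the sorted list rather than to a client. Medians, centers, quantiles and trimmed means are all obtained by choosing the weight vector $\lambda$.

Boland et al. [5] gave a three-index formulation, $DOMP_1$, and Marín et al. [19] studied a two-index formulation, $DOMP_2$. Labbé et al. [17] introduced $DOMP_3$, based on order constraints, and a compact variant $DOMP_{3C}$. Their main comparison of the linear programming (LP) bounds is
$$z_3^{LP}\ \ge\ z_{3C}^{LP}=z_2^{LP}\ \ge\ z_1^{LP}. \tag{1}$$
They observed $z_2^{LP}=z_1^{LP}$ in all their experiments and asked whether this always holds.

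Later, Deleplanque et al. [9] gave a set partitioning formulation which, with the order constraints, is at least as tight as $DOMP_3$. Row generation and Benders decomposition were developed in [18,21,23], and Blanco et al. [4] studied the strength of the relaxation for convex ordered objectives. To our knowledge, no formulation for general weights is known to have a bounded integrality gap, even for metric costs.

More is known about approximation algorithms for special weights and metric costs. Constant factors hold for nondecreasing weights [7], down to $5+\epsilon$ [8], and for nondecreasing weights followed by zeros [10,16]. These algorithms guess features of an optimal solution and work with a relaxation for each guess. Harris et al. [13] round a fractional solution so that, at a constant multiple of the radius, each client keeps its probability of being covered. This controls the expected number of uncovered clients, which is not enough for general weights.

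In this paper we construct a formulation $DOMP_5$ and replace (1), for all nonnegative costs and weights, by
$$z^*\ \ge\ z_5^{LP}\ \ge\ z_3^{LP}\ \ge\ z_{3C}^{LP}=z_2^{LP}=z_1^{LP},$$
where $z^*$ is the optimal value. For metric costs we prove $z^*\le 11\,z_5^{LP}$, with the sizes given in the abstract. In fact, the location vector of every fractional solution is exactly the mean of a random feasible solution whose expected cost is at most 11 times the fractional cost. Thus the guarantee holds for all vectors of opening costs at once. We also prove, without complexity assumptions, that a guarantee of this kind can require $n^{\Omega(\log\Lambda)}$ inequalities.

The construction uses several known devices: greedy clustering [13,14], enlargement of balls to a laminar family [12], shifted geometric rounding [16], enumeration of monotone profiles [1,7,8], and flow descriptions of dynamic programs and their unions [2,20]. The main additional step is a short list of clusterings, fixed in advance, that preserves on average the size of every set of clients.

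Section 2 states the problem and the formulations. Section 3 compares the relaxations and proves the lower bound on their size. Section 4 records some limitations.

## 2. The problem and some formulations

Let $I$ be the set of clients and $F$ the set of sites. They are disjoint, and both are indexed by $1,\dots,n$, with $n\ge2$. Serving client $i$ from site $j$ costs $C_{ij}\ge0$, and $C\neq0$. For $J\subseteq F$ with $|J|=p$, put $c_i(J)=\min_{j\in J}C_{ij}$ and sort these values as $c^1_\le(J)\le\dots\le c^n_\le(J)$. Given $\lambda\ge0$, $\lambda\ne0$, DOMP is the minimization of
$$z(J)=\sum_{k=1}^n\lambda^kc^k_\le(J).$$

Let $W(s)=\sum_{k>n-s}\lambda^k$ be the weight of the last $s$ positions, and let $N_J(r)$ be the number of clients with $c_i(J)>r$. Since $c^k_\le(J)>r$ exactly when $N_J(r)\ge n-k+1$,
$$z(J)=\int_0^\infty W(N_J(r))\,dr. \tag{2}$$

Let $0=c_{(0)}<c_{(1)}<\dots<c_{(G)}$ list zero and the distinct positive costs. Put $\rho=c_{(G)}/c_{(1)}$ and $\Lambda=W(n)/\min\{\lambda^k:\lambda^k>0\}$.

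Let $\delta$ be the shortest path distance in the complete bipartite graph on $I\cup F$ with lengths $C_{ij}$. Always $\delta(i,j)\le C_{ij}$. We call $C$ *metric* if equality holds for all $i\in I$ and $j\in F$, that is, if $C_{ij}\le C_{ij'}+C_{i'j'}+C_{i'j}$ for all indices.

**Observation 1.** *If every client has at most one site of cost less than $R$, and all other costs equal $R$, then $C$ is metric.*

Indeed, if no term on the right of the last inequality equals $R$, then $j=j'$.

### 2.1. Three-index formulations

The binary variable $y_j$ indicates that site $j$ is open. The binary variable $x_{ij}^k$ indicates that $j$ serves $i$ and that this allocation has position $k$. Both three-index formulations minimize $\sum_{i,j,k}\lambda^kC_{ij}x^k_{ij}$ subject to
$$\sum_{j,k}x_{ij}^k=1\ \ \forall i,\qquad \sum_{i,j}x^k_{ij}=1\ \ \forall k,\qquad \sum_kx_{ij}^k\le y_j\ \ \forall i,j,\qquad \sum_jy_j=p. \tag{3}$$
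$DOMP_1$ sorts the positions by
$$\sum_{i,j}C_{ij}x^{k-1}_{ij}\le\sum_{i,j}C_{ij}x^k_{ij},\qquad k=2,\dots,n. \tag{4}$$
Order the couples $ij$ by cost, breaking ties lexicographically, and denote this order by $\prec$. $DOMP_3$ replaces (4) by
$$\sum_{i'j'\succeq ij}x^{k-1}_{i'j'}+\sum_{i'j'\preceq ij}x^k_{i'j'}\le1\qquad\forall i,j,\quad k=2,\dots,n. \tag{5}$$

### 2.2. Two-index formulation

Here $x_{ij}$ is a binary allocation variable, and the binary variable $u_{kh}$ indicates that the $k$th cost is at least $c_{(h)}$. $DOMP_2$ minimizes $\sum_k\sum_{h=1}^G\lambda^k(c_{(h)}-c_{(h-1)})u_{kh}$ subject to
$$\sum_jx_{ij}=1,\quad x_{ij}\le y_j,\quad\sum_jy_j=p,\quad u_{k,h+1}\le u_{kh}\le u_{k+1,h},\quad\sum_ku_{kh}=\sum_{ij:\,C_{ij}\ge c_{(h)}}x_{ij}, \tag{6}$$
for all indices for which the terms are defined. $DOMP_{3C}$ is obtained from it by a linear change of variables [17].

We write $P_l$ for the feasible set of the linear relaxation of $DOMP_l$, and $P_l^I$ for its integer hull.

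### 2.3. A new formulation for DOMP

The formulation depends on $C$, $p$ and a set of *breakpoints*
$$B=\{0=b_0<b_1<\dots<b_d=n\}.$$
Its constraints do not involve $\lambda$ and are defined for all costs, metric or not.

Fix $\epsilon=1/400$, $K=400$ and $T=n^3/\epsilon^2$. For a *shift* $\theta\in\{0,\dots,K-1\}$ and $c>0$, let $\lceil c\rceil_\theta$ be the least number of the form $4^{e+\theta/K}$, $e\in\mathbb Z$, that is at least $c$. Set $\lceil0\rceil_\theta=0$. There is one block of constraints for each shift, and we describe a single block.

Let $0=r_0<r_1<\dots<r_L$ list zero and the distinct positive values $\lceil C_{ij}\rceil_\theta$. Then
$$r_{t+1}\ge4r_t,\qquad L\le\min\{n^2,\ 2+\log_4\rho\}.$$
The indices $t=0,\dots,L-1$ are called *levels*, and $\Delta_t=r_{t+1}-r_t$.

#### 2.3.1. Nested sets of sites

**Proposition 1.** *For each level $t$ one can construct maps $\pi_{t,1},\dots,\pi_{t,T}:I\to I$ such that:*

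1. *$\delta(i,\pi_{t,\tau}(i))\le3r_t$ for all $i$ and $\tau$;*
2. *distinct clients in the image of $\pi_{t,\tau}$ are more than $3r_t$ apart;*
3. *$\frac1T\sum_\tau|\pi_{t,\tau}^{-1}(U)|\le|U|+\epsilon$ for every $U\subseteq I$.*

**Proof.** We use the potential argument of Blackwell [3]. Start with $e^0=0\in\mathbb Z^I$. To build $\pi=\pi_{t,\tau}$, scan the clients in nondecreasing order of $e^{\tau-1}$. When the scanned client $i$ is still unmapped, map to $i$ all unmapped clients within distance $3r_t$ of it, including itself. This gives 1 and 2, and also $e^{\tau-1}_{\pi(i)}\le e^{\tau-1}_i$ for every $i$.

Put $g_i=|\pi^{-1}(i)|-1$ and $e^\tau=e^{\tau-1}+g$. Then $\|g\|_2\le n$ and
$$\langle e^{\tau-1},g\rangle=\sum_i\big(e^{\tau-1}_{\pi(i)}-e^{\tau-1}_i\big)\le0.$$
Hence $\|e^T\|_2^2\le Tn^2$, and
$$\frac1T\sum_\tau|\pi_{t,\tau}^{-1}(U)|-|U|=\frac1T\sum_{i\in U}e_i^T\le\frac{n^{3/2}}{\sqrt T}=\epsilon.\qquad\square$$

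A *selection* $\sigma\in\{1,\dots,T\}^L$ chooses one map $\pi_t=\pi_{t,\sigma_t}$ at each level. It determines partitions of $F$ as follows. Let $\Pi_{-1}$ consist of the singletons. For $i$ in the image of $\pi_t$, let $A_t(i)$ be the union of the classes of $\Pi_{t-1}$ that contain a site within distance $r_t$ of $i$. This set may be empty. Obtain $\Pi_t$ from $\Pi_{t-1}$ by merging the classes inside each $A_t(i)$. Finally, define
$$M_t^\sigma(J)=\big|\{i\in I:\ A_t(\pi_t(i))\cap J=\emptyset\}\big|.$$

**Proposition 2.** *The sets $A_t(i)$ of one level are disjoint, and the sites can be ordered so that all nonempty sets $A_t(i)$, over all levels, are intervals. Moreover:*

1. *if $U$ contains every client with $c_i(J)>r_t$, then $M_t^\sigma(J)\le|\pi_t^{-1}(U)|$;*
2. *if $C$ is metric, then $N_J(5r_t)\le M_t^\sigma(J)$.*

**Proof.** We show by induction that the classes of $\Pi_{t-1}$ have diameter at most $r_t$. This is clear for $t=0$. If it holds at $t$, a class contained in both $A_t(i)$ and $A_t(i')$ gives $\delta(i,i')\le3r_t$, so $i=i'$. Also, every site of $A_t(i)$ is within $2r_t$ of $i$. The new classes therefore have diameter at most $4r_t\le r_{t+1}$, which completes the induction. The partitions are nested, so some order of $F$ makes all their classes intervals.

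If $\pi_t(i)\notin U$, a site of $J$ is within $r_t$ of $\pi_t(i)$ and belongs to $A_t(\pi_t(i))$. This proves 1. If $j\in A_t(\pi_t(i))\cap J$, then $\delta(i,j)\le3r_t+2r_t$. This proves 2. $\square$

#### 2.3.2. Profiles and networks

For $s\in\{0,\dots,n\}$ let $b(s)$ be the least breakpoint that is at least $s$. Let $\Gamma$ consist of $0$, the numbers $b_l+1$ with $l<d$, and the numbers $\lceil(1+\epsilon)^e\rceil\le n$ with $e=0,1,\dots$. If $\underline s$ is the largest element of $\Gamma$ not exceeding $s$, then
$$b(\underline s)=b(s),\qquad\underline s\le s\le(1+\epsilon)\underline s. \tag{7}$$

A nonincreasing sequence $\nu=(\nu_0,\dots,\nu_{L-1})$ in $\{0,\dots,n\}$ divides the levels into *runs*, the maximal intervals on which $b(\nu_t)$ is constant. The first level of a run is *leading*. Its last $w=\lceil\log_4(2n/\epsilon)\rceil$ levels, or all of them if the run is shorter, are *active*.

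**Definition 1.** The sequence $\nu$ is a *profile* if its entries lie in $\Gamma$ and $\nu_t=\nu_{t+1}$ at every inactive level $t$. A selection $\sigma$ is *admissible* for $\nu$ if $\sigma_t$ is the same at all nonleading levels.

For every profile $\nu$ and admissible $\sigma$ we build an acyclic network $\mathcal N(\nu,\sigma)$. Number the sites in the order given by Proposition 2. A node is a tuple $(j,q,l,(m_t))$, with one counter $m_t$ for each leading level. It records that the first $j$ sites have been decided, that $q$ of them are open, and that the last open one is $l$, with $l=0$ if there is none. The source is the zero tuple.

Two arcs leave a node with $j<n$, one opening and one closing site $j+1$. Let $a$ be such an arc, and let $l'$ be the last open site after this decision. For every level $t$, let $\mu_t(a)$ count the clients $i$ for which $A_t(\pi_t(i))$ is an interval that ends at $j+1$ and starts after $l'$. If $j=0$, the clients for which this set is empty are counted as well. The arc increases each counter $m_t$ by $\mu_t(a)$. Nodes with $q>p$ or with some $m_t>b(\nu_t)$ are deleted. The sinks are the nodes with $j=n$ and $q=p$.

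Source–sink paths thus correspond bijectively to the sets $J$ satisfying
$$|J|=p,\qquad M_t^\sigma(J)\le b(\nu_t)\quad\text{at all leading levels }t. \tag{8}$$
At every level $t$, the sum of $\mu_t(a)$ along the path of $J$ equals $M^\sigma_t(J)$.

#### 2.3.3. The formulation

Introduce a flow $f_a\ge0$ on the arcs of all these networks, conserved at every node other than the sources and sinks. Let $\xi_\nu$ be the total flow leaving the sources of the networks with profile $\nu$, and let $\mathcal A_\nu$ be the set of their arcs. The block of the shift $\theta$ consists of the flow conditions and
$$\sum_\nu\xi_\nu=1,\qquad \sum_{a\text{ opens }j}f_a=y_j\quad\forall j, \tag{9}$$
$$\sum_{a\in\mathcal A_\nu}\mu_t(a)f_a\le(1+2\epsilon)\,\nu_t\,\xi_\nu\qquad\forall\nu,\ \ t\text{ active for }\nu, \tag{10}$$
$$\sum_{ij:\,C_{ij}>r_t}x_{ij}^k\ \ge\sum_{\nu:\ \nu_t\ge n-k+1}\xi_\nu\qquad\forall k,t. \tag{11}$$

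$DOMP_5(B)$ is $DOMP_3$ together with the $K$ blocks. Each block has its own continuous variables $f$ and $\xi$. We denote by $P_5$ the projection of the linear relaxation onto $(x,y)$.

A profile is a lower estimate of the numbers of clients served at cost above $r_0,r_1,\dots$. Constraints (11) charge this estimate to the positions. Conditions (8) bound the number of distant clients on every path, and (10) bounds it on average.

## 3. Theoretical results

### 3.1. Comparison of formulations

We begin with the question left open in [17].

**Theorem 1.** *For all $C\ge0$, $\lambda\ge0$ and $p$, we have $z_1^{LP}=z_2^{LP}$.*

**Proof.** By (1), it suffices to turn any $(x^k_{ij},y_j)\in P_1$ into a point of $P_2$ of no greater cost.

As in isotonic regression, let $\check W$ be the greatest convex function on $[0,n]$ that is at most $W$ at the integers. Put $\check\lambda^k=\check W(n-k+1)-\check W(n-k)$, which is nonincreasing in $k$. The function $\check W$ agrees with $W$ at $0$ and $n$, and it is affine between consecutive contact points. Hence the positions split into intervals on each of which $\check\lambda$ equals the mean of $\lambda$.

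Define
$$x_{ij}=\sum_kx^k_{ij},\qquad S_h=\sum_{ij:\,C_{ij}\ge c_{(h)}}x_{ij},\qquad\bar u_{kh}=\min\{1,\max\{0,S_h-n+k\}\}.$$
Then $\sum_{k\ge l}\bar u_{kh}=\min\{S_h,n-l+1\}$, and $(x_{ij},y_j,\bar u_{kh})$ satisfies (6). Put
$$v_k=\sum_{i,j}C_{ij}x_{ij}^k,\qquad m_k=\sum_h(c_{(h)}-c_{(h-1)})\bar u_{kh}.$$
By (3), the positions $k\ge l$ carry mass at most $\min\{S_h,n-l+1\}$ on the couples of cost at least $c_{(h)}$. Multiplying by $c_{(h)}-c_{(h-1)}$ and summing over $h$ gives
$$\sum_{k\ge l}v_k\le\sum_{k\ge l}m_k,\quad\text{with equality for }l=1. \tag{12}$$

Set $v_0=0$. By (4) the sequence $v$ is nondecreasing, so
$$\sum_k\lambda^kv_k=\sum_kW(n-k+1)(v_k-v_{k-1})\ge\sum_k\check W(n-k+1)(v_k-v_{k-1})=\sum_k\check\lambda^kv_k.$$
By (12),
$$\sum_k\check\lambda^kv_k=\check\lambda^1\sum_kv_k-\sum_{l=2}^n(\check\lambda^{l-1}-\check\lambda^l)\sum_{k\ge l}v_k\ \ge\ \sum_k\check\lambda^km_k.$$

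Finally, let $u_{kh}$ be the mean of $\bar u_{k'h}$ over the interval of positions $k'$ that contains $k$. This averaging preserves both monotonicity conditions in (6) and the sums over $k$. The resulting point of $P_2$ has cost $\sum_k\check\lambda^km_k$. $\square$

Next we show that the new constraints cut off no integer point.

**Theorem 2.** *For all $C\ge 0$ and all $B$, we have $P_3^I\subseteq P_5\subseteq P_3$. The formulation $DOMP_5(B)$ has $n^{O(\min\{d,\ \log2\rho\})}$ variables and constraints.*

**Proof.** The second inclusion holds by definition. For the first, take an integer solution $(x,y)$ of $DOMP_3$ with open sites $J$, and fix a shift. Let $U_t$ be the set of clients that $x$ allocates at cost greater than $r_t$, and let $n_t=|U_t|$.

Divide the levels into the runs of the sequence $(n_t)$. Set $\nu_t=\underline{n_t}$ at the active levels. At an inactive level, use the value of the first active level of the same run. By (7), $\nu$ is a profile with the same runs, $\nu_t\le n_t$ at every level, and $n_t\le(1+\epsilon)\nu_t$ at the active levels.

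At each leading level choose $\sigma_t$ with $|\pi_{t,\sigma_t}^{-1}(U_t)|\le n_t$. This is possible because the mean of these integers is less than $n_t+1$, by Proposition 1. For $\tau=1,\dots,T$, complete these choices to an admissible selection $\sigma^\tau$ by using $\tau$ at all nonleading levels. By Proposition 2, $J$ satisfies (8) in every $\mathcal N(\nu,\sigma^\tau)$. For each $\tau$, send $1/T$ units of flow along the path of $J$ in this network.

Then $\xi_\nu=1$ and (9) holds. Let $t$ be active. If $n_t=0$, the left side of (10) vanishes. Otherwise $\nu_t\ge1$, and Propositions 1 and 2 bound that side by $n_t+\epsilon\le(1+2\epsilon)\nu_t$. If $\nu_t\ge n-k+1$, then $n_t\ge n-k+1$, so the cost in position $k$ exceeds $r_t$. This gives (11). The first inclusion follows by convexity.

For the size, a profile has at most $e=\min\{d+1,L\}$ runs. It is determined by its runs and by a nonincreasing sequence of at most $(d+1)w$ elements of $\Gamma$. The number of profiles is therefore at most
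$$\min\big\{(n+1)^L,\ L^d\,2^{(d+1)w+|\Gamma|}\big\}.$$
Here $w=O(\log n)$ and $|\Gamma|\le d+O(\log n)$. Each profile has at most $T^{e+1}$ networks, each with at most $2(n+1)^{e+3}$ arcs. The bounds on $L$ finish the proof. $\square$

The quality of the bound depends on how well the breakpoints fit the weights.

**Definition 2.** Let $\gamma\ge1$. The set $B$ is *$\gamma$-adapted* to $\lambda$ if for each $l=1,\dots,d$ there is a concave nondecreasing function $\varphi_l:[0,\infty)\to[0,\infty)$ such that, at integers $s$,
$$W(s)\le\varphi_l(s)\ \text{ for }0\le s\le b_l,\qquad\varphi_l(s)\le\gamma W(s)\ \text{ for }b_{l-1}<s\le b_l.$$

The following theorem is our main result.

**Theorem 3.** *Let $C$ be metric and $(x,y)\in P_5$. There is a random set $J$ of exactly $p$ sites, with $\Pr[j\in J]=y_j$ for all $j$, such that*
$$\mathbb E\,z(J)\le10.94\,\gamma\sum_{i,j,k}\lambda^kC_{ij}x^k_{ij}$$
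*for every $\lambda$ and $\gamma$ for which $B$ is $\gamma$-adapted to $\lambda$.*

**Proof.** Fix a shift $\theta$ and decompose the unit flow of its block into source–sink paths. This defines a random triple $(\nu,\sigma,J)$. Profile $\nu$ has probability $\xi_\nu$, the set $J$ satisfies (8), and $\Pr[j\in J]=y_j$ by (9).

Since $N_J(5r)=0$ for $r\ge r_L$, formula (2) gives
$$z(J)=5\int_0^\infty W(N_J(5r))\,dr\le5\sum_t\Delta_tW(N_J(5r_t)). \tag{13}$$

Condition on a profile $\nu$ with $\xi_\nu>0$. Consider a run $t',\dots,t''$ on which $b(\nu_t)=b_l$. By Proposition 2 and (8), every level $t$ of the run satisfies
$$N_J(5r_t)\le N_J(5r_{t'})\le M_{t'}^\sigma(J)\le b_l.$$
If $l=0$, the run contributes nothing to (13). Otherwise,
$$W(N_J(5r_t))\le\varphi_l(N_J(5r_t))\le\varphi_l(M^\sigma_t(J)).$$

Concavity and $\varphi_l(0)\ge0$ imply $\varphi_l(cs)\le c\,\varphi_l(s)$ for $c\ge1$. At an active level, Jensen's inequality and (10) therefore give
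$$\mathbb E[W(N_J(5r_t))\mid\nu]\le\varphi_l((1+2\epsilon)\nu_t)\le(1+2\epsilon)\gamma W(\nu_t).$$

At an inactive level we use $\nu_{t''}\ge1$ to obtain
$$W(N_J(5r_t))\le\varphi_l(n)\le n\varphi_l(\nu_{t''})\le n\gamma W(\nu_{t''}).$$
If the run has inactive levels, the sum of their lengths $\Delta_t$ is at most
$$r_{t''-w+1}\le4^{-w}r_{t''+1}\le\tfrac43\,4^{-w}\Delta_{t''}\le\frac\epsilon n\,\Delta_{t''}.$$
Together they contribute at most $\epsilon\gamma\Delta_{t''}W(\nu_{t''})$ to the sum in (13). Adding over runs and profiles,
$$\mathbb E\,z(J)\le5(1+3\epsilon)\gamma\sum_\nu\xi_\nu\sum_t\Delta_tW(\nu_t). \tag{14}$$

Now multiply (11) by $\lambda^k\Delta_t$ and sum over $k$ and $t$. Since $\sum_{t:\,r_t<C_{ij}}\Delta_t=\lceil C_{ij}\rceil_\theta$, we obtain
$$\sum_\nu\xi_\nu\sum_t\Delta_tW(\nu_t)\le\sum_{i,j,k}\lambda^k\lceil C_{ij}\rceil_\theta\,x_{ij}^k. \tag{15}$$

Finally, choose $\theta$ uniformly at random. For $c>0$, the $K$ numbers $\log_4(\lceil c\rceil_\theta/c)$ lie one in each interval $[e/K,(e+1)/K)$, $0\le e<K$. The mean of $\lceil c\rceil_\theta/c$ is thus at most
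$$4^{1/K}\int_0^14^s\,ds=\frac{3\cdot4^{1/K}}{\ln4}.$$
The distribution of $J$ does not depend on $\lambda$. The theorem follows from (14), (15) and $15(1+3\epsilon)4^{1/K}/\ln4<10.94$. $\square$

Because the probabilities $y_j$ are preserved, opening costs suffer no loss. We give this property a name, writing $g(J)=\sum_{j\in J}g_j$.

**Definition 3.** A linear system in variables $y$, $\zeta$ and any further variables is *$\alpha$-faithful* for an instance if the following two conditions hold.

1. Every $J$ with $|J|=p$ has a solution in which $y$ is its incidence vector and $\zeta=z(J)$.
2. Every solution satisfies $\min_{|J|=p}\{g(J)+z(J)\}\le g\cdot y+\alpha\zeta$ for all $g\in\mathbb R^F$.

For a formulation of DOMP, $\zeta$ denotes its objective function. Taking $g=0$ shows that an $\alpha$-faithful relaxation has integrality gap at most $\alpha$.

**Corollary 1.** *Let $C$ be metric. One can choose $B$ so that the relaxation of $DOMP_5(B)$ is $10.995$-faithful and has any of the following sizes:*

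1. *$n^{O(q+1)}$, if $\lambda=\lambda'+\lambda''$, where $\lambda'\ge0$ is nondecreasing and $\lambda''\ge0$ has at most $q$ nonzero entries;*
2. *$n^{O(\log2\Lambda)}$, for arbitrary $\lambda\ge0$;*
3. *$n^{O(\log2\rho)}$, with a single $B$ that serves all $\lambda\ge0$.*

**Proof.** By Theorems 2 and 3, it suffices to exhibit $\gamma$-adapted sets with $\gamma\le1.005$.

1. Let $B$ consist of $0$, $n$ and the numbers $n-k$ for which $\lambda''^k>0$. Let $W'$ and $W''$ be the cumulative weights of $\lambda'$ and $\lambda''$. Interpolate $W'$ linearly and keep it constant beyond $n$, which makes it concave. The function $W''$ is constant on the integers in $(b_{l-1},b_l]$. Hence $\varphi_l=W'+W''(b_l)$ works with $\gamma=1$ and $d\le q+1$.
2. Let $\gamma=1.005$ and let $\lambda_{\min}$ be the smallest positive weight. Divide $\{1,\dots,n\}$ into the maximal intervals on which either $W=0$ or $\lfloor\log_\gamma(W/\lambda_{\min})\rfloor$ is constant. Their right endpoints give $d\le2+\log_\gamma\Lambda$, and the constant functions $\varphi_l=W(b_l)$ work.
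3. Take $B=\{0,1,\dots,n\}$, $\varphi_l=W(l)$ and $\gamma=1$. $\square$

Case 1 includes the median, center, $k$-centrum and centdian objectives. It also includes their nonnegative combinations with a fixed number of quantiles. We can now state the overall comparison.

**Corollary 2.** *For all nonnegative costs and weights, and every $B$,*
$$z^*\ge z_5^{LP}\ge z_3^{LP}\ge z_{3C}^{LP}=z_2^{LP}=z_1^{LP}.$$
*If $C$ is metric and $B$ is chosen as in Corollary 1, then also $z^*\le11\,z_5^{LP}$.*

**Proof.** Combine (1), Theorems 1 and 2, and Corollary 1. $\square$

The proof of Theorem 3 uses only the added blocks and $x\ge0$. These blocks can therefore be appended, with the same guarantee, to any formulation that carries the variables $x_{ij}^k$ and $y_j$. This includes the set partitioning formulation of [9]. The following metric examples show that the gain is unbounded.

**Example 1.** Let $C_{ii}=0$, $C_{ij}=1$ for $i\ne j$, $p=n-1$ and $\lambda=(0,\dots,0,1)$. Then $z^*=1$. Give weight $1/(n-1)$ to a solution with one open site, and the remaining weight to the solution with all sites open. This combination opens $n-1$ sites on average and costs $1/(n-1)$.

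It is feasible for every linear relaxation in which $p$ enters only through the cardinality constraint. In particular, it is feasible for all the formulations of [17], and for that of [9] with the order constraints. In contrast, $DOMP_5(\{0,n\})$ has polynomial size and bound at least $1/11$.

**Example 2.** The gap of $DOMP_3$ is unbounded even for $n=6$ and $p=1$. Let $C_{11}=C_{21}=0$ and $C_{i2}=1$ for $i=3,\dots,6$, and let all other costs be $R>1$. These costs are metric by Observation 1. For $\lambda=(R,0,1,0,0,0)$ we have $z^*=R$. Consider the two lists of couples
$$11,\ 32,\ 42,\ 22,\ 51,\ 61\qquad\text{and}\qquad21,\ 52,\ 62,\ 12,\ 31,\ 41.$$
Each is sorted by $\prec$, contains every client once, and has costs $0,1,1,R,R,R$. Their average, with $y_1=y_2=1/2$, satisfies (3) and (5). Thus $z_3^{LP}\le1$, whereas Corollary 1 gives $z_5^{LP}\ge R/11$.

### 3.2. On the size of faithful relaxations

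We now show that the exponent in case 2 of Corollary 1 has the right order. The proof uses the factorization method of [6,25] and two published results. For $h:\{-1,1\}^v\to\mathbb R_+$, let $\deg_+h$ be the least $k$ such that $h$ is a sum of nonnegative functions of at most $k$ variables each.

**Fact 1** (Kothari, Meka and Raghavendra [15, Theorem 1.7]). *There are constants $\kappa_1,\kappa_2>0$ and functions $\chi_\ell:\{0,1\}^\ell\times\{0,1\}^\ell\to\{-1,1\}$ with the following property. If $h:\{-1,1\}^v\to\mathbb R_+$ has mean 1 and $\ell\ge\kappa_2\log v$, then the matrix with entries $h(\chi_\ell(a_1,a'_1),\dots,\chi_\ell(a_v,a'_v))$, indexed by $a$ and $a'$, has nonnegative rank at least*
$$2^{\kappa_1\ell\,(\deg_+(h+1/v)-8\deg h)}.$$

**Fact 2** (Grigoriev [11], Schoenebeck [24]). *There are a positive integer $\kappa_0$ and a constant $\kappa_3>0$ such that, for all large $v$, some system of $m=\kappa_0v$ equations has the following properties. Each equation prescribes the product of three distinct variables among $v$ variables in $\{-1,1\}$. The number $V$ of violated equations is always at least $m/3$. Some linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $\kappa_3v$ satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}V=0$, and is nonnegative on all nonnegative functions of at most $\kappa_3v$ variables.*

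The function $h=4V/m-1$ is nonnegative, has mean 1 and has degree at most 3. Since $\tilde{\mathbb E}(h+1/v)<0$, we have $\deg_+(h+1/v)>\kappa_3v$. Its matrix in Fact 1 therefore has nonnegative rank at least
$$2^{\kappa_1\ell(\kappa_3v-24)}. \tag{16}$$

**Theorem 4.** *For every $\alpha\ge1$ there are $\eta>0$ and $\Lambda_0$ such that the following holds for all $\Lambda\ge\Lambda_0$ and $n\ge\Lambda^4$. Some metric instance with $n$ clients, whose weights are 0/1 with at most $\Lambda$ ones, has no $\alpha$-faithful system with fewer than $n^{\eta\log\Lambda}$ inequalities.*

**Proof.** Put $R=\lceil168\alpha\rceil+1$, and let $v$ be the largest integer with $R^{14\kappa_0v}\le\Lambda$. Take the $m=\kappa_0v$ equations of Fact 2, and set
$$q=14m,\qquad p=m+v,\qquad S=R^{q-1},\qquad\ell=\lfloor\tfrac18\log_2n\rfloor,\qquad D=2^\ell.$$
For large $\Lambda_0$, both facts apply and $p(2q+1)\le\Lambda$. We identify $\{0,1\}^\ell$ with the set of *labels* $\{0,\dots,D-1\}$.

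*Sites.* Create one site for each variable and each label. Create one site for each equation and each labeling of its three variables. These are the *main* sites, and there are at most $pD^3$ of them. Add dummy sites to reach a total of $n$.

For each equation $e$, consider seven linear conditions on $y$. The first says that exactly one site of $e$ is open. For each variable $u$ of $e$ there are two more. One says that exactly one site of $u$ is open. The other says that the labels given to $u$ by the open sites of $e$ have the same sum as the labels of the open sites of $u$.

Write each condition as two inequalities, keeping repetitions. This gives $q$ *rows*
$$\sum_jE_{tj}y_j\ge\beta_t,\qquad t=1,\dots,q.$$
The coefficients are integers with $|E_{tj}|\le D$ and $|\beta_t|\le1$, and they vanish on dummy sites. A labeling $a$ of all the variables determines a set $J_a$ of $p$ main sites, namely those that agree with $a$. It satisfies every row with equality.

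*Costs.* Give each main site $j$ its own clients, with costs to $j$ in $\{R,R^2,\dots,R^q\}$, so that exactly $S(E_{tj}+2tD)$ of them have cost at most $R^t$. These counts are positive and nondecreasing in $t$. They require at most
$$p(2q+1)\cdot S\cdot D^4\le n^{1/4}\,n^{1/4}\,n^{1/2}=n$$
clients. Add further clients to reach $n$, and let all remaining costs be $R^{q+1}$. The costs are metric by Observation 1.

Put $s_t=n-S(2tDp+\beta_t)$. For $|J|=p$,
$$N_J(R^t)\ge n-S\Big(2tDp+\sum_{j\in J}E_{tj}\Big),$$
with equality if $J$ contains no dummy site. Thus $N_{J_a}(R^t)=s_t$, while $N_J(R^t)\ge s_t+S$ whenever $J$ violates row $t$.

*Weights.* The intervals $(s_t,s_t+S]$ are disjoint, lie in $(0,n]$, and move to the left as $t$ increases. Choose 0/1 weights so that $W$ increases only on these intervals and $W(s_t+S)=R^{q-t}$. This is possible because no increment exceeds $S$. Then $W(n)=R^{q-1}\le\Lambda$, $W(s_q)=0$, and $W(s_t)=R^{q-t-1}$ for $t<q$. By (2),
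$$z(J)=R\,W(n)+\sum_{t=1}^q(R^{t+1}-R^t)\,W(N_J(R^t)).$$
With $Z=(R-1)R^q$, it follows that
$$z(J)\ge Z\cdot|\{\text{rows violated by }J\}|,\qquad\alpha z(J_a)\le\alpha qR^q\le Zm/12. \tag{17}$$

*Opening costs.* For labelings $a$ and $a'$, write $V(a,a')$ for the value of $V$ at $(\chi_\ell(a_u,a'_u))_u$. Given $a'$, consider a site of equation $e$ with labels $a_u$. Give it opening cost $Z$ if the values $\chi_\ell(a_u,a'_u)$ violate $e$. All other opening costs are zero. Calling this vector $g^{a'}$, we have $g^{a'}(J_a)=ZV(a,a')$.

For an arbitrary $J$ with $|J|=p$, let $a_u$ be the label of the open site of $u$ if there is exactly one, and $0$ otherwise. If the 14 rows of $e$ hold, then the open site of $e$ agrees with $a$. So every equation counted by $V(a,a')$ either incurs opening cost $Z$ or has a violated row. By (17),
$$g^{a'}(J)+z(J)\ge ZV(a,a')\ge Zm/3.$$

*Factorization.* Take an $\alpha$-faithful system with $Q$ inequalities. On its solutions, $g^{a'}\cdot y+\alpha\zeta-Zm/3$ is nonnegative. By Farkas' lemma, it equals a nonnegative combination of the $Q$ slacks and the constant 1. Evaluating this identity at a solution for each $J_a$ shows that the matrix
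$$ZV(a,a')+\alpha z(J_a)-Zm/3$$
has nonnegative rank at most $Q+1$.

Add $Zm/12-\alpha z(J_a)$ to row $a$; this number is nonnegative by (17). The result is $Z(V(a,a')-m/4)$, a positive multiple of the matrix of $h$. Hence $Q+2$ is at least (16). Since $\ell=\Theta(\log n)$ and $v=\Theta(\log\Lambda)$ for fixed $\alpha$, the theorem follows. $\square$

**Corollary 3.** *Fix $\alpha\ge11$. For metric instances with 0/1 weights, the smallest $\alpha$-faithful relaxation has size $n^{\Theta(\log n)}$ in the worst case.*

**Proof.** For the upper bound use Corollary 1 with $\Lambda\le n$. For the lower bound use Theorem 4 with $\Lambda=\lfloor n^{1/4}\rfloor$. $\square$

## 4. Concluding remarks

The two classical relaxations of DOMP always give the same bound, and the order constraints of [17] leave an unbounded gap. For metric costs, the flow constraints introduced here reduce the gap below 11. Their size has the optimal order of exponent in $\Lambda$ among faithful relaxations, in the range covered by Theorem 4.

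These results are theoretical. The constants in the exponents are large, and we make no claim about computational performance. The factor 11 is not known to be best possible. Theorem 4 concerns relaxations that remain accurate under opening costs, and it says nothing about relaxations required to be accurate only at $g=0$.

For trimmed means that discard many of the largest costs, our size bound is quasi-polynomial, although polynomial-time constant-factor algorithms exist [10]. We do not know whether a bounded number of descents in $\lambda$ suffices for a faithful relaxation of polynomial size with constant $\alpha$.
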